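# Ordered minimum cuts: an exact characterization of the admissible capacity changes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider classes of parametric maximum flow problems with positive capacities, where a class is defined by an arbitrary symmetric set of permitted capacity changes. Such a set may restrict magnitudes as well as signs. We prove that every problem in a class has a totally ordered selection of minimum cuts if and only if each permitted change satisfies an explicit inequality for each pair of inclusion-minimal cuts. The characterization is derived for arbitrary lattice clutters. For the sign-restricted classes of Brumelle, Granot and Liu [Discrete Optim. 2 (2005) 123–134], it reduces to a forbidden configuration of two paths. This also corrects their main theorem, whose condition is sufficient but not necessary. Deciding whether a given change satisfies our condition is coNP-complete.

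*MSC:* 90C31; 90C27; 90C35; 06A05

*Keywords:* Parametric maximum flow; Minimum cut; Lattice clutter; Ordered optimal solutions

## 1. Introduction

This paper asks which changes in the capacities of a network keep its minimum cuts nested. Gallo, Grigoriadis and Tarjan (GGT) [5] showed that minimum cuts move monotonically when the arcs leaving the source gain capacity and the arcs entering the sink lose it. Arai, Ueno and Kajitani (AUK) [1] let the arcs at one other node gain capacity. The cuts then need not move monotonically, but they can still be chosen to form a chain. Brumelle, Granot and Liu (BGL) [2] placed both results in a family of classes, called G³T classes, which specify the arcs that may change and the relative signs of their changes. Their main theorem [2, Theorem 12] states that every capacity function in such a class has a totally ordered selection of minimum cuts if and only if a topological condition, Condition II, holds.

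BGL point out that their framework cannot express restrictions on the magnitudes of the changes, such as those of McCormick [10]. Such restrictions were studied further by Scutellà [13] and by Granot, McCormick, Queyranne and Tardella (GMQT) [6]; see [12] for a survey. GMQT found necessary and sufficient conditions for the parametric cut function to have decreasing differences, and also treated several classes without that property. Decreasing differences imply nested cuts, but are not necessary for them. To our knowledge, no necessary and sufficient condition for nestedness itself has been given when magnitudes may be restricted.

We give such a condition. Let $d$ be a vector of capacity changes, with positive and negative parts $d^+$ and $d^-$. The inclusion-minimal sets of arcs separating the source from the sink form a lattice. We show that $c$ and $c+d$ have nested minimum cuts, for every $c$ such that both vectors are positive, if and only if

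$$d^-(K)+d^+(L)\ \ge\ \min\{\,d^-(K\wedge L)+d^+(K\vee L),\ \ d^+(K\wedge L)+d^-(K\vee L)\,\}$$

for all members $K,L$ of this lattice. Theorem 10 uses this to settle every class of positive capacity functions that is defined by a set of permitted changes. In particular, any sufficient condition for nestedness that constrains only the changes implies our inequality. The theorem concerns guarantees for a whole class. An individual capacity function may have nested cuts for other reasons.

For G³T classes the inequality becomes a condition on pairs of paths (Corollary 12). This condition is strictly weaker than Condition II, and Example 13 shows that the "only if" part of [2, Theorem 12] fails in a network with eight nodes. We also obtain a test involving two nodes at a time, which is sufficient in every network and exact when all non-terminal nodes are joined to both terminals. Finally, we prove that recognizing the admissible changes is coNP-complete.

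The sufficiency of the inequality is an uncrossing argument of the kind used by Topkis [14] and in [2, Theorem 11]. The main work lies in the necessity, which we prove for the submodular and consecutive lattices of Hoffman and Schwartz [7] whose members form a clutter. These lattices need not be distributive. Asking for a condition that is necessary over a whole family of problems is in the spirit of the monotonicity theorem of Milgrom and Shannon [11].

Section 2 proves the characterization for lattice clutters. Section 3 develops the required facts about cuts and paths. Section 4 contains the main theorem and its special cases, and Section 5 treats recognition. Conditions I and II keep the labels they have in [2].

## 2. Ordered optimal solutions in lattice clutters

Let $F^*(\lambda)$, $\lambda\in\Lambda$, be the sets of optimal solutions of a parametric minimization problem on a finite lattice. A *sub-selection* chooses an element of $F^*(\lambda)$ for each $\lambda$ in a subset $\Lambda_0$ of $\Lambda$. It is a *selection* if $\Lambda_0=\Lambda$, and it is *totally ordered* if its values form a chain.

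**Condition I.** *Whenever $x\in F^*(\lambda)$ and $y\in F^*(\mu)$, one of $x\wedge y$ and $x\vee y$ lies in $F^*(\lambda)$ and the other lies in $F^*(\mu)$.*

**Theorem 1** (BGL [2, Theorem 1(ii), (iii)])**.** *On a finite lattice, Condition I implies that every totally ordered sub-selection extends to a totally ordered selection. It also implies that the least elements of the sets $F^*(\lambda)$ form a chain, as do the greatest elements.*

In [2] the set $\Lambda_0$ is finite. This is no restriction here, since a sub-selection takes only finitely many values.

Let $E$ be a finite set. For $K\subseteq E$ and $c\in\mathbb R^E$, let $\chi^K$ be the incidence vector of $K$, and let $c(K)=\sum_{e\in K}c(e)$. A vector is *positive* if all its entries are.

**Definition 2.** A *lattice clutter* is a nonempty family $\mathcal K$ of subsets of $E$, none containing another, together with a lattice order $\preceq$ such that

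- (L1) $\chi^{K\wedge L}+\chi^{K\vee L}\le\chi^K+\chi^L$ for all $K,L\in\mathcal K$;
- (L2) $K\preceq Z\preceq L$ implies $K\cap L\subseteq Z$.

These are the submodularity and consecutivity axioms of [7]. By (L1), the function $K\mapsto c(K)$ is submodular on $\mathcal K$ for each $c\ge0$. We write $[M,J]$ for the interval $\{Z\in\mathcal K: M\preceq Z\preceq J\}$.

**Lemma 3.** *Let $K,L\in\mathcal K$, $M=K\wedge L$ and $J=K\vee L$.*

(i) *If $Z\in\mathcal K$ and $Z\subseteq K\cup L$, then $Z\in[M,J]$.*

(ii) *For $Z\in[M,J]$, we have $Z\wedge K=M$ if and only if $M\setminus K\subseteq Z$, and $Z\vee K=J$ if and only if $J\setminus K\subseteq Z$. The same holds with $L$ in place of $K$.*

(iii) *If $K$ and $L$ are incomparable, then $M\setminus K$, $M\setminus L$, $J\setminus K$ and $J\setminus L$ are nonempty and pairwise disjoint.*

**Proof.** (i) By (L1), an element of $Z\wedge M$ lies in $M$ or in $Z$. In the second case it lies in $K$ or $L$. Since $Z\wedge M\preceq M\preceq K,L$, it then lies in $M$ by (L2). Thus $Z\wedge M\subseteq M$, and the clutter property gives $Z\wedge M=M$. Dually, $Z\preceq J$.

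(ii) If $Z\wedge K=M$, then $M\subseteq Z\cup K$ by (L1). Conversely, let $M\subseteq Z\cup K$. Since $M\preceq Z\wedge K\preceq Z,K$, (L2) gives $M\subseteq Z\wedge K$, so these two members are equal. The other statements follow by duality and symmetry.

(iii) The sets are nonempty by the clutter property. By (L1), an element of any of them belongs to exactly one of $K,L$ and to exactly one of $M,J$. This determines which of the four sets contains it. □

Let $\mathcal K^*(c)$ be the set of members of minimum $c$-weight. We call $d\in\mathbb R^E$ *nesting* if, whenever $c$ and $c+d$ are positive, some member of $\mathcal K^*(c)$ is comparable with some member of $\mathcal K^*(c+d)$. Let $d^+=\max(d,0)$ and $d^-=\max(-d,0)$, taken componentwise.

**Condition III.** *For all $K,L\in\mathcal K$,*

$$d^-(K)+d^+(L)\ \ge\ \min\{\,d^-(K\wedge L)+d^+(K\vee L),\ \ d^+(K\wedge L)+d^-(K\vee L)\,\}.$$

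The condition is preserved when $d$ is multiplied by any real number.

Throughout, we write $f=d^-$ and $g=d^+$. For a pair $(K,L)$, we write $M=K\wedge L$ and $J=K\vee L$. The pair is a *violation* if it fails Condition III, that is, if both

$$f(K)-f(M)<g(J)-g(L),\tag{1}$$

$$g(L)-g(M)<f(J)-f(K)\tag{2}$$

hold. The members of a violation are incomparable. A violation is *tight* if $[M,J]$ has as few members as possible and, subject to this, $f(K)+g(L)$ is as small as possible. Exchanging $(K,f)$ with $(L,g)$ exchanges (1) with (2) and preserves tightness.

**Lemma 4.** *Let $(K,L)$ be a tight violation, and let $Z\in[M,J]$.*

(i) *Either $Z\wedge K=M$ or $Z\vee L=J$.*

(ii) *If $Z\wedge L=M$ and $Z\vee L=J$, then $f(Z)\ge f(K)$.*

(iii) *If $Z\wedge K=M$ and $Z\vee K\ne J$, then $f(Z)\ge f(M)$. If $Z\wedge K\ne M$ and $Z\vee K=J$, then $f(Z)\ge f(J)$.*

*All three statements remain true when $(K,f)$ and $(L,g)$ are exchanged.*

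**Proof.** The last assertion follows from the symmetry just noted.

(i) Suppose that $Z\wedge K\ne M$ and $Z\vee L\ne J$. Put $L_1=(Z\wedge K)\vee L$ and $K_1=K\wedge L_1$. Then

$$M\prec Z\wedge K\preceq K_1\preceq K,\qquad L\preceq L_1\preceq Z\vee L\prec J.$$

The pair $(K_1,L)$ has meet $M$ and join $L_1$. The pair $(K,L_1)$ has meet $K_1$ and join $J$. Both intervals are strictly contained in $[M,J]$, so neither pair is a violation.

Apply submodularity of $g$ to $K_1,L$, then (2), and then submodularity of $f$ to $K,L_1$. This gives

$$g(L_1)-g(K_1)\ \le\ g(L)-g(M)\ <\ f(J)-f(K)\ \le\ f(L_1)-f(K_1).$$

Hence both $(K_1,L)$ and $(K,L_1)$ satisfy their own versions of (2). Both must therefore fail their versions of (1):

$$f(K_1)-f(M)\ge g(L_1)-g(L),\qquad f(K)-f(K_1)\ge g(J)-g(L_1).$$

The sum of these inequalities contradicts (1).

(ii) If $f(Z)<f(K)$, then $(Z,L)$ is a violation with the same interval, and $f(Z)+g(L)<f(K)+g(L)$. This contradicts tightness.

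(iii) In the first case put $Z_1=Z\vee K$. Clearly $Z_1\vee L=J$. Since $Z_1\vee K\ne J$, the exchanged form of (i) gives $Z_1\wedge L=M$. By (ii), $f(Z_1)\ge f(K)$. Submodularity now yields $f(Z)\ge f(M)+f(Z_1)-f(K)\ge f(M)$.

In the second case put $Z_1=Z\wedge K$. Clearly $Z_1\wedge L=M$. Since $Z_1\wedge K\ne M$, (i) gives $Z_1\vee L=J$. Again $f(Z_1)\ge f(K)$, and $f(Z)\ge f(Z_1)+f(J)-f(K)\ge f(J)$. □

**Theorem 5.** *For a lattice clutter $\mathcal K$ on $E$ and $d\in\mathbb R^E$, the following are equivalent.*

(i) *$d$ is nesting.*

(ii) *$d$ satisfies Condition III.*

(iii) *Whenever $c$ and $c+d$ are positive, $K\in\mathcal K^*(c)$ and $L\in\mathcal K^*(c+d)$, one of $M,J$ lies in $\mathcal K^*(c)$ and the other lies in $\mathcal K^*(c+d)$. Moreover, $\chi^M+\chi^J=\chi^K+\chi^L$.*

**Proof.** Clearly (iii) implies (i).

Assume (ii). Put $c'=c+d$ and $z=\min(c,c')$. Then $z$ is positive, $c=f+z$ and $c'=g+z$. Suppose that $(K,L)$ fails (1). We have

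$$c(K)+c'(L)-c(M)-c'(J)=\big[f(K)+g(L)-f(M)-g(J)\big]+z\cdot\big(\chi^K+\chi^L-\chi^M-\chi^J\big).$$

Both terms on the right are nonnegative, and the left side is nonpositive by optimality. So all three vanish. Thus $M\in\mathcal K^*(c)$, $J\in\mathcal K^*(c')$, and equality holds in (L1). If $(K,L)$ fails (2), exchange $M$ and $J$ in this argument. This proves (iii).

It remains to show that $d$ is not nesting if it has a violation. Let $(K,L)$ be a tight one. By Lemma 3(iii), we can choose four distinct elements

$$a_1\in M\setminus K,\qquad b_1\in J\setminus L,\qquad a_2\in M\setminus L,\qquad b_2\in J\setminus K.$$

Of these, $K$ contains exactly $b_1,a_2$, and $L$ contains exactly $a_1,b_2$. For $Z\in[M,J]$, Lemmas 3(ii) and 4(i) give the following implications:

- if $a_1\notin Z$, then $Z\wedge K\ne M$, so $Z\vee L=J$ and $b_1\in Z$;
- if $b_1\notin Z$, then $Z\vee L\ne J$, so $Z\wedge K=M$;
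- if $a_2\notin Z$, then $Z\wedge L\ne M$, so $Z\vee K=J$ and $b_2\in Z$;
- if $b_2\notin Z$, then $Z\vee K\ne J$, so $Z\wedge L=M$.

In particular, $Z$ meets both $\{a_1,b_1\}$ and $\{a_2,b_2\}$. Call $Z\in[M,J]$ *lean* if it contains exactly one element of each pair. The four implications yield the following lower bounds for a lean $Z$.

| $Z$ contains | $f(Z)$ is at least | $g(Z)$ is at least |
|---|---|---|
| $a_1,a_2$ | $f(M)$ | $g(M)$ |
| $b_1,b_2$ | $f(J)$ | $g(J)$ |
| $b_1,a_2$ | $f(K)$ | $g(M)+g(J)-g(L)$ |
| $a_1,b_2$ | $f(M)+f(J)-f(K)$ | $g(L)$ |

The first two rows follow from Lemma 4(iii). In the third row $Z\wedge L=M$ and $Z\vee L=J$, so the bounds follow from Lemma 4(ii) and submodularity. The fourth row is symmetric.

By (1) and (2), there are real numbers $\alpha,\beta$ with

$$f(K)-f(M)<\alpha<g(J)-g(L),\qquad g(L)-g(M)<\beta<f(J)-f(K).\tag{3}$$

For a large number $\Omega$, define $z\ge0$ by

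$$z(a_1)=\Omega+\alpha,\qquad z(a_2)=\Omega+\beta,\qquad z(b_1)=z(b_2)=\Omega,$$

with $z=0$ on the rest of $K\cup L$ and $z=3\Omega$ outside $K\cup L$. By Lemma 3(i), every member other than a lean member contained in $K\cup L$ has $z$-weight at least $3\Omega-|\alpha|-|\beta|$. The $z$-weights of $K$ and $L$ are $2\Omega+\beta$ and $2\Omega+\alpha$. So, for large $\Omega$, all minimizers of $f+z$ and of $g+z$ are lean and contained in $K\cup L$. In the comparisons below we subtract the common term $2\Omega$.

Under $f+z$, the member $K$ has weight $f(K)+\beta$. Members in rows one, two and four have weights at least

$$f(M)+\alpha+\beta,\qquad f(J),\qquad f(J)+\big(f(M)+\alpha-f(K)\big),$$

respectively. By (3), each of these exceeds $f(K)+\beta$. Hence every minimizer $Z$ of $f+z$ is in row three.

Under $g+z$, the member $L$ has weight $g(L)+\alpha$. Members in rows one, two and three have weights at least

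$$g(M)+\alpha+\beta,\qquad g(J),\qquad g(J)+\big(g(M)+\beta-g(L)\big),$$

respectively. By (3), each of these exceeds $g(L)+\alpha$. Hence every minimizer $Z'$ of $g+z$ is in row four.

Such members $Z$ and $Z'$ are incomparable. Indeed, if $M\preceq Z\preceq Z'$, then (L2) puts $a_1$ in $Z$. If $M\preceq Z'\preceq Z$, then (L2) puts $a_2$ in $Z'$. Both conclusions are false.

Finally, add a small $\varepsilon>0$ to every entry of $z$. This creates no new minimizers, and it makes $c=f+z$ and $c+d=g+z$ positive. Thus $d$ is not nesting. □

Theorem 5 is not confined to cuts. For example, the simple $s$–$t$ paths of an $s$–$t$-plane graph, ordered from right to left, form a lattice clutter [9, Theorem 2.7]. The theorem therefore also describes the changes in length under which shortest paths in such a graph remain comparable.

## 3. Separators and bypasses

Let $G=(N,A)$ be a directed network with source $s$ and sink $t$. We identify a *cut* with its source side, a set $X\subseteq N$ with $s\in X$ and $t\notin X$. Cuts are ordered by inclusion. The set of arcs leaving $X$ is $\delta(X)$, and the capacity of $X$ is $c(\delta(X))$.

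A *separator* is an inclusion-minimal set of arcs meeting every $s$–$t$ path. For a separator $K$, let $S(K)$ be the set of nodes reachable from $s$ in $G-K$. Let $T(K)$ be the set of nodes from which $t$ is reachable in $G-K$. Write $K\preceq L$ if $S(K)\subseteq S(L)$.

The lattice structure in the next lemma is classical; see [3, 7]. The sets $P$ and $Q$ are closely related to the kernels used in [2, Section 3]. We include a proof for completeness.

**Lemma 6.** *The separators form a lattice clutter. For separators $K,L$, let $P$ be the set of nodes reachable from $s$ in $G-(K\cup L)$, and let $Q$ be the set of nodes that reach $t$ in that graph. Then $K\wedge L=\delta(P)$ and $K\vee L=\delta(N\setminus Q)$.*

**Proof.** The sets $S(K)$ and $T(K)$ are disjoint. By minimality, each arc of $K$ lies on an $s$–$t$ path containing no other arc of $K$, so it goes from $S(K)$ to $T(K)$. Hence $K=\delta(S(K))=\delta(N\setminus T(K))$, and $\preceq$ is a partial order.

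If $S(K)\subseteq S(L)$, then a path inside $T(L)$ uses no arc of $K$, so $T(L)\subseteq T(K)$. The converse is symmetric. Consequently, if $K\preceq Z\preceq L$, an arc of $K\cap L$ goes from $S(Z)$ to $T(Z)$ and lies in $Z$. This is (L2).

We have $P\subseteq S(K)\cap S(L)$ and $\delta(P)\subseteq K\cup L$. The tail of an arc of $\delta(P)$ is reachable from $s$ inside $P$. Its head reaches $t$ inside $T(K)$ or $T(L)$, and both sets avoid $P$. Thus $\delta(P)$ is a separator with $S(\delta(P))=P$. If $Z\preceq K,L$, then a path inside $S(Z)$ uses no arc of $K\cup L$, so $S(Z)\subseteq P$. Therefore $\delta(P)=K\wedge L$. Reversing all arcs and exchanging $s$ and $t$ gives the formula for the join.

Both the meet and the join are contained in $K\cup L$. An arc belonging to both goes from $P$ to $Q$, and so lies in $K\cap L$. This is (L1). □

From now on, "nesting" and Condition III refer to the lattice clutter of separators, with $E=A$.

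**Lemma 7.** *Let $c$ and $c'$ be positive capacity vectors.*

(i) *A cut $X$ is minimum for $c$ if and only if $\delta(X)$ is a separator of minimum $c$-weight.*

(ii) *The vectors $c$ and $c'$ have nested minimum cuts if and only if they have comparable minimum separators.*

(iii) *If $K=\delta(X)$ and $L=\delta(Y)$ are separators and $\chi^M+\chi^J=\chi^K+\chi^L$, then $\delta(X\cap Y)=M$ and $\delta(X\cup Y)=J$.*

**Proof.** Every $\delta(X)$ contains a separator, and every separator $K$ equals $\delta(S(K))$. Since capacities are positive, (i) follows.

If $K=\delta(X)$ and $L=\delta(Y)$ are separators with $X\subseteq Y$, then $S(K)\subseteq X$, and no path inside $X$ uses an arc of $L$. So $K\preceq L$. Conversely, if $K\preceq L$, then $S(K)$ and $S(L)$ are nested cuts. This proves (ii).

For (iii), note that $P\subseteq X\cap Y$ and that $Q$ avoids $X\cup Y$. An arc of $M$ has its tail in $P$ and leaves $X$ or $Y$, so $M\subseteq\delta(X\cap Y)$. Similarly, $J\subseteq\delta(X\cup Y)$. The standard inequality $\chi^{\delta(X\cap Y)}+\chi^{\delta(X\cup Y)}\le\chi^K+\chi^L$ forces equality in both inclusions. □

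We next describe the obstruction that matters when only signs are prescribed. Following [2], a *bypass* between distinct arcs $e=(i,j)$ and $e'=(k,l)$ consists of simple paths $p_1$ from $s$ to $i$, $p_2$ from $s$ to $k$, $p_3$ from $j$ to $t$, and $p_4$ from $l$ to $t$, such that no node of $p_1$ or $p_2$ lies on $p_3$ or $p_4$. It determines two simple $s$–$t$ paths, $\pi=\langle p_1,e,p_3\rangle$ and $\pi'=\langle p_2,e',p_4\rangle$.

**Definition 8.** In a bypass, an end of $e$ is *private* if it is not on $\pi'$, and an end of $e'$ is *private* if it is not on $\pi$. Given $d\in\mathbb R^A$, an arc $a$ with $d(a)>0$ *pulls* its head and *pushes* its tail. An arc with $d(a)<0$ pushes its head and pulls its tail. A *conflict* for $d$ is a bypass in which one of the two arcs pushes one of its private ends and the other arc pulls one of its private ends.

A pulled node is encouraged to join the source side, and a pushed node is encouraged to leave it.

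**Lemma 9.** (i) *If $d$ has no conflict, then $d$ is nesting.*

(ii) *Suppose that $d$ has a conflict between $e$ and $e'$, that $|d(e)|=|d(e')|$, and that $d$ vanishes on all other arcs. Then $d$ is not nesting.*

**Proof.** (i) Suppose that $d$ is not nesting. By Theorem 5 it has a violation $(K,L)$. Inequality (1) implies $f(M\setminus K)+g(J\setminus L)>0$. So there is an arc $e$ such that either $e\in M\setminus K$ and $d(e)<0$, or $e\in J\setminus L$ and $d(e)>0$.

Put $U=S(K)\cap T(L)$ and $W=S(L)\cap T(K)$.

- In the first case $e$ lies in $L\setminus K$ and goes from $P$ to $U$. Choose $p_1$ inside $P$ and $p_3$ inside $T(L)$.
- In the second case $e$ lies in $K\setminus L$ and goes from $U$ to $Q$. Choose $p_1$ inside $S(K)$ and $p_3$ inside $Q$.

In either case $e$ pushes its end $u\in U$, and $\pi$ avoids $W$.

In the same way, (2) gives an arc $e'$ that pulls its end $w\in W$. Either $e'$ goes from $P$ to $W$, and we choose $p_2$ inside $P$ and $p_4$ inside $T(K)$. Or it goes from $W$ to $Q$, and we choose $p_2$ inside $S(L)$ and $p_4$ inside $Q$. In either case $\pi'$ avoids $U$.

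Now $P\subseteq S(K)\cap S(L)$ and $Q\subseteq T(K)\cap T(L)$, while $S(K)\cap T(K)=S(L)\cap T(L)=\emptyset$. Hence, in all four combinations, $p_1$ and $p_2$ avoid $p_3$ and $p_4$. The four paths form a bypass in which $u$ and $w$ are private, and this is a conflict.

(ii) By scaling, assume $|d(e)|=|d(e')|=2$. Let $e$ push its private end $u$, and let $e'$ pull its private end $w$. Let $H=\pi\cup\pi'$. Each of $u,w$ has exactly one entering and one leaving arc in $H$, and these four arcs are distinct. Set $c=2-d/2$ on them and $c=10$ on the other arcs of $H$. Give the arcs outside $H$ positive capacities with total less than $1$.

Under both $c$ and $c+d$, the two arcs at $u$ differ in capacity by $1$, as do the two arcs at $w$. Under $c$, the cheaper arcs are the one leaving $u$ and the one entering $w$. Under $c+d$, they are the one entering $u$ and the one leaving $w$.

Let $B$ consist of the nodes of $p_1$ and $p_2$ other than $u,w$. The four cuts between $B$ and $B\cup\{u,w\}$ meet $H$ in the four possible choices of one arc at $u$ and one arc at $w$. Every cut is left by an arc of $\pi$ and by an arc of $\pi'$. It follows that every minimum cut is left by both cheaper arcs. So every minimum cut for $c$ contains $u$ but not $w$, and every minimum cut for $c+d$ contains $w$ but not $u$. By Lemma 7(ii), $d$ is not nesting. □

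## 4. Ordered selections for arbitrary sets of capacity changes

Fix a parameter set $\Lambda$ with at least two elements. Let $D\subseteq\mathbb R^A$ satisfy $0\in D$ and $D=-D$. The class $\mathcal F(D)$ consists of all parametric capacity functions $c(\cdot\,;\cdot)$ such that $c(\lambda;\cdot)$ is positive and

$$c(\lambda;\cdot)-c(\mu;\cdot)\in D\qquad\text{for all }\lambda,\mu\in\Lambda.$$

**Theorem 10** (Main theorem)**.** *For every directed network and every such set $D$, the following are equivalent.*

(i) *Every function in $\mathcal F(D)$ has a totally ordered selection of minimum cuts.*

(ii) *Every $d\in D$ satisfies Condition III on the separators of the network.*

(iii) *For every function in $\mathcal F(D)$, the minimum cuts satisfy Condition I.*

(iv) *For every function in $\mathcal F(D)$, each totally ordered sub-selection of minimum cuts extends to a totally ordered selection. Moreover, the smallest minimum cuts form a chain, as do the largest.*

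**Proof.** Suppose that some $d\in D$ fails Condition III. By Theorem 5 and Lemmas 6 and 7(ii), there are positive vectors $c$ and $c+d$ with no nested minimum cuts. A function taking exactly these two values belongs to $\mathcal F(D)$. Thus (i) implies (ii).

Assume (ii), and let $X$ and $Y$ be minimum cuts at $\lambda$ and $\mu$. By Lemma 7(i), $K=\delta(X)$ and $L=\delta(Y)$ are minimum separators at these values. Apply Theorem 5(iii) to $d=c(\mu;\cdot)-c(\lambda;\cdot)$. One of $M,J$ is minimum at $\lambda$, the other is minimum at $\mu$, and $\chi^M+\chi^J=\chi^K+\chi^L$. By Lemma 7(iii), $M=\delta(X\cap Y)$ and $J=\delta(X\cup Y)$. This proves (iii).

Theorem 1 shows that (iii) implies (iv), and (iv) clearly implies (i). □

If $\delta(X)$ is read as the set of edges with exactly one end in $X$, the proofs of Lemmas 6 and 7 and of Theorem 10 apply to undirected networks as well.

When $d$ satisfies Condition III, Theorem 10 applies to $D=\mathbb Rd$. A chain contains at most $|N|-1$ cuts. So the maximum flow value for capacities $c+\lambda d$ has at most $|N|-2$ breakpoints on any interval where these capacities are positive.

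We now turn to special cases. Call $D$ *sign-closed* if, together with $d$, it contains every vector whose nonzero entries have the same signs as the corresponding entries of $d$.

**Corollary 11.** *If $D$ is sign-closed, then the statements of Theorem 10 hold if and only if no $d\in D$ has a conflict.*

**Proof.** Sufficiency follows from Lemma 9(i). If $d\in D$ has a conflict, replace its entries on the two arcs by their signs, and its other entries by zero. The resulting vector lies in $D$ and is not nesting by Lemma 9(ii). □

A G³T class is specified by a set $A_v$ of variable arcs and two subsets $A_v^+,A_v^-$, which we take to be disjoint. It is the class $\mathcal F(D)$, where $d\in D$ means that:

- $d$ vanishes outside $A_v$;
- no two nonzero entries within $A_v^+$, or within $A_v^-$, have opposite signs;
- no nonzero entry in $A_v^+$ has the same sign as an entry in $A_v^-$.

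This set $D$ is sign-closed.

**Corollary 12.** *Every function in a G³T class has a totally ordered selection of minimum cuts if and only if every bypass between two arcs of $A_v$ satisfies both of the following.*

(a) *If both tails are private, or both heads are private, then the two arcs both lie in $A_v^+$ or both lie in $A_v^-$.*

(b) *If the tail of one arc and the head of the other are private, then one arc lies in $A_v^+$ and the other in $A_v^-$.*

**Proof.** Two private tails, or two private heads, give a conflict exactly when the arcs change with opposite signs. The class forbids this exactly when the conclusion of (a) holds. A private tail of one arc and a private head of the other give a conflict exactly when the arcs change with the same sign. The class forbids this exactly when the conclusion of (b) holds. Now apply Corollary 11. □

We compare this with the condition of BGL. For a pair of arcs that has a bypass, they call one of the arcs a *front arc* if its tail is the last common node of $p_1,p_2$ in every bypass. They call it a *back arc* if its head is the first common node of $p_3,p_4$ in every bypass. Their Condition II requires each such pair in $A_v$ to satisfy one of three alternatives:

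1. both are front arcs or both are back arcs, and they lie in the same one of $A_v^+,A_v^-$;
2. one is a front arc and the other a back arc, and they lie in different ones of these sets;
3. one of them is both a front arc and a back arc.

A front arc never has a private tail, and a back arc never has a private head. So Condition II implies the condition of Corollary 12. The converse is false.

**Example 13.** Take the nodes $s,t,x,y,i,j,k,l$, the arcs $e=(i,j)$ and $e'=(k,l)$, and the twelve arcs

$$(s,x),\ (s,y),\ (x,t),\ (y,t),\ (x,i),\ (y,k),\ (j,y),\ (l,x),\ (i,k),\ (k,i),\ (j,l),\ (l,j).$$

Let $A_v=\{e,e'\}$ and $A_v^+=A_v^-=\emptyset$.

Every path out of $s$ and every path into $t$ passes through $x$ or $y$. Hence, in a bypass between $e$ and $e'$, the paths $p_1,p_2$ use one of these two nodes and $p_3,p_4$ use the other. This leaves exactly two bypasses:

$$p_1=\langle s,x,i\rangle,\quad p_2=\langle s,x,i,k\rangle,\quad p_3=\langle j,y,t\rangle,\quad p_4=\langle l,j,y,t\rangle;$$

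$$p_1=\langle s,y,k,i\rangle,\quad p_2=\langle s,y,k\rangle,\quad p_3=\langle j,l,x,t\rangle,\quad p_4=\langle l,x,t\rangle.$$

In the first bypass $e$ has no private end, and in the second $e'$ has none. By Corollary 12, every function in the class has a totally ordered selection.

On the other hand, both ends of $e'$ are private in the first bypass, and both ends of $e$ are private in the second. So neither arc is a front arc or a back arc, and Condition II fails.

The "only if" parts of Theorem 12 and Corollary 13 of [2] are therefore false as stated. The necessity argument there works within one bypass, whereas the alternatives of Condition II may fail in different bypasses. The sufficiency results of [2] are unaffected.

Our next special case takes magnitudes into account. Call a network *terminal-complete* if it contains $(s,v)$ and $(v,t)$ for every $v\ne s,t$. For node sets $X,Y$, let $d(X,Y)$ be the sum of $d$ over the arcs from $X$ to $Y$, with absent arcs counting as zero.

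**Corollary 14.** *For a partition $N=P\cup\{u\}\cup\{w\}\cup Q$ with $s\in P$ and $t\in Q$, put*

$$b=d^-(u,w)+d^+(w,u),\qquad \rho(v)=d(P,v)-d(v,Q)\quad(v=u,w).$$

*If no such partition satisfies*

$$\rho(u)<-b\quad\text{and}\quad\rho(w)>b,\tag{4}$$

*then $d$ is nesting. In a terminal-complete network the converse also holds.*

**Proof.** First let the network be terminal-complete. Each arc of $\delta(X)$ lies on an $s$–$t$ path of at most three arcs that contains no other arc of $\delta(X)$. Also $S(\delta(X))=X$. So $X\mapsto\delta(X)$ is an isomorphism from the lattice of cuts to the lattice of separators.

Let $(\delta(X),\delta(Y))$ be a tight violation, and let $u\in X\setminus Y$. Applying Lemma 4(i) to $Z=\delta((X\cap Y)\cup\{u\})$ gives $Y\cup\{u\}=X\cup Y$. Thus $X\setminus Y$ is a single node, and by symmetry so is $Y\setminus X$. It therefore suffices to test pairs with $X=P\cup\{u\}$ and $Y=P\cup\{w\}$. For such a pair, (1) and (2) read

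$$f(u,Q)+f(u,w)-f(P,u)<g(u,Q)-g(P,u)-g(w,u),$$

$$g(w,Q)+g(w,u)-g(P,w)<f(w,Q)-f(P,w)-f(u,w).$$

Since $d=g-f$, these are the inequalities (4). Theorem 5 gives both directions.

In a general network, add the missing terminal arcs, with $d=0$ and capacity $\varepsilon$. This does not affect (4). If (4) never holds, then for each $\varepsilon>0$ there are nested minimum cuts for the extensions of $c$ and $c+d$. One pair of cuts occurs along a sequence $\varepsilon\to0$, and its members are minimum cuts for $c$ and $c+d$ in the original network. □

As an illustration, we allow the terminal arcs in the AUK model to change in either direction, within bounds set by the changes at the center node.

**Corollary 15.** *Let $v\ne s,t$, and let $d$ vanish on all arcs with no end in $\{s,t,v\}$. Suppose that, for every node $x\notin\{s,t,v\}$, we have $d(v,x)\ge0$, $d(x,v)\ge0$ and*

$$-d(v,x)\ \le\ d(s,x)-d(x,t)\ \le\ d(x,v).$$

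*Then $d$ is nesting.*

**Proof.** Put $\tau_x=d(s,x)-d(x,t)$. We check that (4) fails wherever $v$ lies.

- If $v\in P$, then $\rho(u)=\tau_u+d(v,u)\ge0$.
- If $v\in Q$, then $\rho(w)=\tau_w-d(w,v)\le0$.
- If $v=u$, then $\rho(w)=\tau_w\le d(w,v)=b$.
- If $v=w$, then $\rho(u)=\tau_u\ge-d(v,u)=-b$. □

For instance, take the terminal-complete network on $\{s,t,v,x\}$ with the single additional arc $(v,x)$. Let $d(s,v)=1$, $d(s,x)=-1$ and $d(v,x)=3$, with $d=0$ elsewhere. By Corollary 15, $d$ is nesting. It has a conflict between $(s,v)$ and $(s,x)$, so no criterion based on signs can certify this. On the chain $\{s\}\subset\{s,v\}\subset\{s,v,x\}$, the function $d(\delta(X))$ takes the values $0,2,0$. So the cut function for $c+\lambda d$ has neither increasing nor decreasing differences.

## 5. Recognizing the admissible changes

Condition III ranges over exponentially many pairs. Unless P = NP, no equivalent condition can be checked in polynomial time. The first reduction below uses the disjoint paths problem, which BGL already invoked to observe that finding a bypass is NP-hard.

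**Theorem 16.** *Deciding whether an integer vector $d$ is nesting in a given directed network is coNP-complete. This remains true under either of the following restrictions:*

(i) *$d$ has only two nonzero entries, $1$ and $-1$;*

(ii) *the network is acyclic and terminal-complete, and $d$ is given in binary.*

**Proof.** By Theorem 5, a violation certifies that $d$ is not nesting. By Lemma 6, it can be verified with graph searches. So the problem is in coNP.

(i) Given a digraph $H$ and distinct nodes $x_1,y_1,x_2,y_2$, it is NP-complete to decide whether there are node-disjoint paths from $x_1$ to $y_1$ and from $x_2$ to $y_2$ [4]. Add nodes $s,t,i,j,l$ and the arcs

$$(s,x_1),\ (y_1,i),\ (i,j),\ (i,l),\ (j,x_2),\ (l,x_2),\ (y_2,t).$$

Set $d(i,j)=1$ and $d(i,l)=-1$, with $d=0$ elsewhere.

Two disjoint paths in $H$ give a bypass between these two arcs in which $j$ and $l$ are private, and hence a conflict. Conversely, in any bypass between them, $p_1$ and $p_3$ contain the required disjoint paths of $H$. By Lemma 9, $d$ is nesting if and only if those paths do not exist.

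(ii) Given positive integers $a_1,\dots,a_r$ with even sum $2B$, it is NP-complete to decide whether some of them sum to $B$ [8]. Take the nodes $s,t,x,y,v_1,\dots,v_r$, all arcs $(s,v)$ and $(v,t)$ with $v\ne s,t$, and the arcs $(v_h,x)$ and $(v_h,y)$. This network is acyclic. Set

$$d(s,v_h)=d(v_h,x)=d(v_h,y)=2a_h,\qquad d(s,x)=-2B-1,\qquad d(s,y)=-2B+1,$$

with $d=0$ on the arcs entering $t$.

We apply Corollary 14. Put $q=|Q\cap\{x,y\}|$. If $v_h$ is one of $u,w$, then $\rho(v_h)=2a_h(1-q)$. There are four cases.

- If both $u$ and $w$ are among the $v_h$, then $\rho(u)$ and $\rho(w)$ have the same sign, so (4) fails.
- If $u=v_h$ and $w\in\{x,y\}$, then $q\le1$ and $\rho(u)\ge0$, so (4) fails.
- If $w=v_h$ and $u\in\{x,y\}$, then $b=2a_h\ge\rho(w)$, so (4) fails.
- If $\{u,w\}=\{x,y\}$, then $b=0$. With $\sigma=\sum_{v_h\in P}a_h$, we have $\rho(x)=2(\sigma-B)-1$ and $\rho(y)=2(\sigma-B)+1$. So (4) holds exactly when $u=x$, $w=y$ and $\sigma=B$.

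Thus $d$ is nesting if and only if no subset of the integers sums to $B$. □
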